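# A sharp bound on the number of product-form terms for a class of two-dimensional random walks with rational transition probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adan and Dimitriou gave four conditions under which the invariant measure of a random walk in the quarter plane is a sum of three product-form terms, and asked whether longer finite sums are possible. We keep only their Conditions A and B, which make the marginals geometric, and consider stable, irreducible walks with an interior step to the North or to the East. We determine exactly when the invariant measure is a finite sum. For real transition probabilities, the possible numbers of terms are the odd numbers. For rational transition probabilities, they are exactly $1,3,5,7,9,11,13,15,17$ and $21$. An explicit walk with $21$ terms is given.

## 1 Introduction

The compensation method [2] builds the invariant measure of a random walk in the quarter plane from terms $\gamma^m\delta^n$, each of which repairs the error that its predecessor makes on one boundary. The classical method excludes interior steps to the North, North-East and East, and usually produces an infinite series.

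Motivated by a queue with randomly alternating service [6], Adan and Dimitriou [1] found a class of walks with steps to the North and East for which compensation ends after three terms. Their Conditions A and B give geometric marginals, Condition C stops the procedure, and Condition D takes care of the origin. In [1, Section 4] they ask whether more than three terms can occur when Condition C is relaxed.

Long finite sums are known in other settings. Chen, Boucherie and Goseling [5] obtain them, for a different boundary structure, by fitting the boundary probabilities to a given chain of terms. Dieker and Moriarty [7] characterize the reflected Brownian motions in a wedge whose stationary density is a sum of exponentials. They start from a wedge of angle $\pi/N$, where the reflection formula of [4] gives $2N$ terms for the distribution function and $2N-3$ for the density. We borrow the idea of working with the distribution function from them. Compensation along a finite orbit also appears in [14].

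Our bound comes from the group of the walk, which acts on the kernel curve [11]. Dragović and Radnović [8] give criteria for this group to have any prescribed finite order. Jiang, Tavakoli and Zhao [15] deduce from Mazur's theorem that a finite order is at most $24$ for rational weights, and ask which orders are realized. (The related group of birational maps of the whole plane has order at most $10$ when it is finite [9, 10].) Mazur's theorem has been applied in a similar way to the Lyness recurrence [12].

These results do not give the number of product-form terms. For an upper bound, one must show that a finite sum forces a finite group and uses a single orbit. For examples, one needs nonnegative weights, a stable walk, and a rotation number equal to $1/N$.

**Contribution.** We consider stable, irreducible walks that satisfy Conditions A and B and have an interior step to the North or East.

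1. We replace Conditions C and D by two conditions that are necessary and sufficient for a finite sum, and we give the sum explicitly (Theorem 6).
2. We show that every odd number of terms occurs, even under Condition D. This answers the question in [1]. For rational transition probabilities, exactly the odd numbers up to $21$ other than $19$ occur (Theorem 11). In particular, the bound $24$ of [15] is attained.
3. For the queue of [6] with correlated Bernoulli arrivals and rational parameters, exactly the numbers $1,3,5,7,9,11,15$ occur (Theorem 12).

Section 2 contains the model, the compensation procedure and the sharp bound. Section 3 treats the queue and gives explicit walks with $5$ and $21$ terms. Section 4 discusses the role of the conditions.

## 2 The model and the equilibrium equations

We consider a nearest-neighbour random walk on $\mathbb Z_+^2$. As in [1], the step $(k,l)$ has probability $q_{k,l}$ in the interior, $q^{(h)}_{k,l}$ on the horizontal boundary, $q^{(v)}_{k,l}$ on the vertical boundary, and $q^{(0)}_{k,l}$ at the origin. Put
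$$s=q^{(v)}_{1,0}-q_{1,0},\qquad t=q^{(h)}_{0,1}-q_{0,1},\qquad \rho_1=\frac{q_{1,0}+q_{1,-1}}{q_{-1,0}+q_{-1,1}},\qquad \rho_2=\frac{q_{0,1}+q_{-1,1}}{q_{0,-1}+q_{1,-1}}.$$
In this notation, the conditions of [1] are as follows.

**Condition A:** $q_{1,1}=q_{-1,-1}=0$.

**Condition B:**
$$\begin{aligned}
&q^{(h)}_{1,1}=q_{1,0},&&q^{(h)}_{1,0}=q_{1,-1},&&q^{(h)}_{-1,0}=q_{-1,0},&&q^{(h)}_{-1,1}=q_{-1,1},\\
&q^{(v)}_{1,1}=q_{0,1},&&q^{(v)}_{0,1}=q_{-1,1},&&q^{(v)}_{0,-1}=q_{0,-1},&&q^{(v)}_{1,-1}=q_{1,-1},\\
&q^{(0)}_{1,1}=q_{1,0}+q_{0,1},&&q^{(0)}_{1,0}=q_{1,-1}+s,&&q^{(0)}_{0,1}=q_{-1,1}+t.
\end{aligned}$$

**Condition C:** $q_{1,0}q_{-1,0}=q_{0,1}q_{0,-1}=q_{1,-1}q_{-1,1}$.

**Condition D:** $q_{1,0}q_{0,1}>0$, $\ s=q_{1,-1}q_{0,1}/q_{1,0}$ and $t=q_{-1,1}q_{1,0}/q_{0,1}$.

Conditions C and D are imposed only where stated. The following is in force throughout.

**Assumption:** The walk is irreducible and satisfies Conditions A and B. Moreover, $\rho_1,\rho_2\in(0,1)$ and $q_{1,0}+q_{0,1}>0$.

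Each coordinate is then a positive recurrent birth-and-death chain. The walk has a stationary distribution $\pi$, whose marginals are proportional to $\rho_1^m$ and $\rho_2^n$ for $m,n\ge1$; see [1, Section 2].

We say that $\pi$ is a *finite sum with $L$ terms* if, for some $n_0$,
$$\pi_{m,n}=\sum_{i=1}^L a_i\gamma_i^m\delta_i^n,\qquad m,n\ge n_0,$$
where $a_i,\gamma_i,\delta_i$ are nonzero complex numbers and the pairs $(\gamma_i,\delta_i)$ are distinct. Distinct product forms are linearly independent, so $\pi$ determines $L$.

Define
$$u=s+q_{0,1}y+\frac{q_{-1,0}+q_{-1,1}y}{x},\qquad v=t+q_{1,0}x+\frac{q_{0,-1}+q_{1,-1}x}{y},$$
and $\kappa=u(1,1)+v(1,1)$. We have $\kappa>0$, because $s\ge-q_{1,-1}$ and $t\ge-q_{-1,1}$.

Let $S=\sum q_{k,l}x^ky^l-1$, and define $S^{(h)},S^{(v)},S^{(0)}$ in the same way. Conditions A and B give
$$S=u+v-\kappa,\quad S^{(v)}=S+(x-1)u,\quad S^{(h)}=S+(y-1)v,\quad S^{(0)}=S+(x-1)u+(y-1)v.$$
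For $P(x,y)=\sum\pi_{m,n}x^my^n$, the equilibrium equations therefore read
$$S\,P(x,y)+(x-1)\,u\,P(0,y)+(y-1)\,v\,P(x,0)=0.\tag{1}$$

Let $H_{m,n}=\sum_{i\le m,\,j\le n}\pi_{i,j}$, which is zero if an index is negative. Dividing (1) by $(1-x)(1-y)$ and comparing coefficients gives the equivalent system
$$\begin{aligned}\kappa H_{m,n}={}&\mathbf 1_{\{m\ge1\}}(sH_{m,n}+q_{0,1}H_{m,n-1})+q_{-1,0}H_{m+1,n}+q_{-1,1}H_{m+1,n-1}\\
&+\mathbf 1_{\{n\ge1\}}(tH_{m,n}+q_{1,0}H_{m-1,n})+q_{0,-1}H_{m,n+1}+q_{1,-1}H_{m-1,n+1},\qquad m,n\ge0.\end{aligned}\tag{2}$$
The unknown $H_{0,0}$ occurs in only one of these equations, namely
$$\kappa H_{0,0}=q_{-1,0}H_{1,0}+q_{0,-1}H_{0,1}.\tag{3}$$

### 2.1 The finite compensation procedure

We apply compensation to (2), and write product forms as $x^{-m}y^{-n}$. The argument has three steps.

1. The product forms with positive factors that solve the interior equations form a closed curve. Two compensation steps rotate this curve by a fixed amount $\theta$ (Lemma 1).
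2. Starting from the constant term $1$, we find when the procedure returns to it with the correct coefficient (Lemma 2 and Proposition 4).
3. We show that no other finite sums exist (Proposition 5).

Let $\Gamma=\{(x,y)\in(0,\infty)^2:S(x,y)=0\}$, and put
$$E(y)=q_{1,0}+q_{1,-1}/y,\qquad W(y)=q_{-1,0}+q_{-1,1}y.$$
The involutions
$$\tau(x,y)=\Big(\frac{W(y)}{xE(y)},\,y\Big),\qquad \sigma(x,y)=\Big(x,\,\frac{q_{0,-1}+q_{1,-1}x}{y\,(q_{0,1}+q_{-1,1}/x)}\Big)$$
exchange the two roots of $S=0$ for fixed $y$ and for fixed $x$, respectively. As maps of $\Gamma$, they generate the group of the walk.

**Lemma 1.** *The set $\Gamma$ is a closed analytic curve. It has an analytic parameter $\zeta\in\mathbb R/\mathbb Z$ such that, for some $\theta\in(0,1)$,*
$$\sigma:\zeta\mapsto-\zeta,\qquad \tau:\zeta\mapsto\theta-\zeta.$$
*The coordinate $x$ is strictly increasing on $[0,\frac12]$, and $y$ is strictly increasing on $[\frac\theta2,\frac{1+\theta}2]$. The point $(1,1)$ has parameter $\zeta_0\in(0,\frac\theta2)$.*

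**Proof.** For every nonzero $e\in\mathbb R^2$, some possible interior step has a positive inner product with $e$. To see this, assume by symmetry that $q_{1,0}>0$. If $e_1>0$, take the step $(1,0)$. If $e_1\le0<e_2$, take any upward step. If $e_1,e_2\le0$, use the fact that the mean step has two negative coordinates.

Hence $S$, as a function of $(\xi,\eta)=(\log x,\log y)$, is strictly convex and tends to infinity. At the origin we have $S=0$, $S_\xi<0$ and $S_\eta<0$. So in these coordinates $\Gamma$ is a strictly convex closed analytic curve.

Traverse it with velocity $(-S_\eta,S_\xi)$, starting at the leftmost point, and let $\zeta$ be the elapsed time divided by the period. The map $\sigma$ preserves $\xi$ and changes the sign of $S_\eta$. It therefore changes the sign of $d\zeta$, which is proportional to $d\xi/S_\eta$. Since $\sigma$ fixes the leftmost point, it is $\zeta\mapsto-\zeta$, and its other fixed point $\frac12$ is the rightmost point.

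In the same way, $\tau$ is $\zeta\mapsto\theta-\zeta$, where $\frac\theta2\in(0,\frac12)$ is the lowest point. Finally, at $(1,1)$ the coordinate $x$ increases and $y$ decreases, so $0<\zeta_0<\frac\theta2$. ∎

The terms selected by compensation correspond to the points $z_k=(x_k,y_k)$ defined by
$$z_0=(1,1),\qquad z_{k+1}=\tau z_k\ \ (k\text{ even}),\qquad z_{k+1}=\sigma z_k\ \ (k\text{ odd}).$$
Note that $\tau z_0=(1/\rho_1,1)$ and $\sigma z_0=(1,1/\rho_2)$. For an integer $N\ge2$, we introduce the following stopping criterion.

**Condition $\mathrm C_N$:** $\theta=1/N$.

**Lemma 2.** *Condition $\mathrm C_N$ holds for some $N$ if and only if the orbit of $(1,1)$ is finite, lies in $[1,\infty)^2$, and contains no fixed point of $\sigma$ or $\tau$. In that case the orbit consists of the $2N$ distinct points $z_0,\dots,z_{2N-1}$, and $z_{2N}=z_0$. Moreover, $x_k=1$ only for $k=0,2N-1$, and $y_k=1$ only for $k=0,1$.*

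**Proof.** The points $z_{2j}$ and $z_{2j+1}$ have parameters $\zeta_0-j\theta$ and $(j+1)\theta-\zeta_0$, and the orbit is $\pm\zeta_0+\mathbb Z\theta$. It is finite exactly when $\theta$ is rational, say $\theta=r/N$ in lowest terms.

The fixed points of the reflections in the group are then the multiples of $1/(2N)$, and each reflection is conjugate to $\sigma$ or $\tau$. So the orbit contains no fixed point of $\sigma$ or $\tau$ exactly when $\zeta_0$ is not such a multiple. In that case it has one point between any two consecutive multiples, and hence $r$ points in $(0,\frac\theta2)$.

On this arc $x$ increases and $y$ decreases, so its only point in $[1,\infty)^2$ is $(1,1)$. The three properties therefore force $r=1$.

Conversely, let $r=1$. Then $0<\zeta_0<1/(2N)$, and $\pm\zeta_0$ are strictly closer to $0$ than all other points of the orbit. Hence $x>1$ at those other points. The same argument at $\frac\theta2$ applies to $y$. ∎

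**Lemma 3.** *Let $z=(x,y)\in\Gamma$ and $\tau z=(x',y)$. If $x'\ge1$, then $u(z)>0$. This is the case whenever $y=1$ or $y\ge1/\rho_2$. The symmetric statements hold for $v$.*

**Proof.** If $x'\ge1$, then
$$u(z)=s+q_{0,1}y+x'E(y)\ \ge\ q^{(v)}_{1,1}y+q^{(v)}_{1,0}+q^{(v)}_{1,-1}/y,$$
which is positive by irreducibility. If $y=1$ or $y\ge1/\rho_2$, then
$$S(1,y)=(q_{0,1}+q_{-1,1})(y-1)(y-1/\rho_2)/y\ge0,$$
so $1$ does not lie strictly between $x$ and $x'$. Also $xx'=W(y)/E(y)\ge1/\rho_1>1$. Thus both roots are at least $1$. ∎

Under Condition $\mathrm C_N$, both $u$ and $v$ are therefore positive on the orbit. We can define nonzero coefficients by $c_0=1$ and
$$c_{k+1}=-c_k\frac{u(z_{k+1})}{u(z_k)}\ \ (k\text{ even}),\qquad c_{k+1}=-c_k\frac{v(z_{k+1})}{v(z_k)}\ \ (k\text{ odd}).\tag{4}$$
The next condition says that $c_{2N}=c_0$.

**Condition $\mathrm D_N$:** $\displaystyle\prod_{j=0}^{N-1}\frac{u(z_{2j})}{v(z_{2j})}=\prod_{j=0}^{N-1}\frac{u(z_{2j+1})}{v(z_{2j+1})}$.

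**Proposition 4 (Sufficiency).** *Under Conditions $\mathrm C_N$ and $\mathrm D_N$,*
$$H_{m,n}=\sum_{k=0}^{2N-1}c_k\,x_k^{-m}y_k^{-n},\qquad (m,n)\in\mathbb Z_+^2\setminus\{(0,0)\}.\tag{5}$$

**Proof.** Define an array $H$ by (5) and (3), with value zero at negative indices. For $z=(x,y)\in\Gamma$, the term $x^{-m}y^{-n}$ satisfies (2) for $m,n\ge1$. For $m=0$ and $n\ge1$, its contribution to the left side minus the right side is
$$\big(s+q_{0,1}y+xE(y)\big)y^{-n}=u(\tau z)\,y^{-n}.$$
By (4), the errors of $z_{2j}$ and $z_{2j+1}$ cancel.

For $n=0$ and $m\ge1$, the error is $v(\sigma z)x^{-m}$. Now the errors of $z_{2j+1}$ and $z_{2j+2}$ cancel, where the last pair uses $c_{2N}=c_0$. So all equations (2) hold.

The mixed differences $H_{m,n}-H_{m-1,n}-H_{m,n-1}+H_{m-1,n-1}$ therefore solve the equilibrium equations. By Lemma 2 they are absolutely summable, with sum $c_0=1$. For an irreducible positive recurrent chain, the only such solution is $\pi$. ∎

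**Proposition 5 (Necessity).** *If $\pi$ is a finite sum, then Conditions $\mathrm C_N$ and $\mathrm D_N$ hold for some $N$.*

**Proof.** The function $P_m(y)=\sum_n\pi_{m,n}y^n$ is rational for $m\ge n_0$. The coefficient of $x^{m+1}$ in (1) expresses
$$\big(E(y)+\mathbf 1_{\{m=0\}}(s+q_{0,1}y)\big)P_m(y)$$
as a combination of $P_{m+1}$, $P_{m+2}$ and $1$ with Laurent polynomial coefficients. The factor in front of $P_m$ is positive at $y=1$. By descending induction, $P_0$ is rational. Thus $\psi(y)=P(0,y)/(1-y)$ is rational, and by symmetry so is $\varphi(x)=P(x,0)/(1-x)$.

Because the marginals are geometric, $\psi$ has a simple pole at $1$ and no other pole in $(0,1/\rho_2)$. The same holds for $\varphi$ in $(0,1/\rho_1)$. By the Cauchy–Schwarz inequality, $P$ converges in a neighbourhood of $(1,1)$. Hence (1) gives
$$u\,\psi(y)+v\,\varphi(x)=0\tag{6}$$
on an arc of $\Gamma$. By analytic continuation, (6) holds on all of $\Gamma$ as an identity of meromorphic functions of $\zeta$.

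Suppose that $\psi(y)$ has a pole at $z\in\Gamma$. Then $u(z)>0$ by Lemma 3, so $\varphi(x)$ has a pole at $z$ by (6). Then also $v(z)>0$, and the two poles have the same order in $\zeta$. The argument is symmetric, so $\varphi(x)$ and $\psi(y)$ have the same poles on $\Gamma$, with the same orders.

This set of poles is finite, lies in $[1,\infty)^2$, and contains $(1,1)$ with order one. The set and the orders are invariant under $\sigma$, which fixes $x$, and under $\tau$, which fixes $y$. So every point of the orbit of $(1,1)$ is a simple pole. A pole at a fixed point of $\sigma$ or $\tau$ has even order, because $\varphi(x)$ or $\psi(y)$ is an even function of $\zeta$ about that point. Lemma 2 now gives Condition $\mathrm C_N$.

By Lemma 1, applying $\tau$ and $\sigma$ alternately $2N$ times brings every point $z\in\Gamma$ back to itself. For generic $z$, we have $u/v=-\varphi(x)/\psi(y)$ along this cycle. Each value of $x$, and each value of $y$, occurs once in an even and once in an odd position. So the products of $u/v$ over the even and the odd positions agree. Letting $z\to(1,1)$ gives Condition $\mathrm D_N$. ∎

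Taking mixed differences in (5) removes exactly the terms $k=0,1,2N-1$. We have proved the following.

**Theorem 6.** *Under the Assumption, $\pi$ is a finite sum if and only if Conditions $\mathrm C_N$ and $\mathrm D_N$ hold for some $N\ge2$. It is then determined by (5) and (3), and has exactly $2N-3$ terms:*
$$\pi_{m,n}=\sum_{k=2}^{2N-2}c_k(x_k-1)(y_k-1)\,x_k^{-m}y_k^{-n},\qquad m,n\ge1,\ (m,n)\ne(1,1).$$

Condition $\mathrm D_N$ is a norm condition of the kind used in [11, Chapter 4], evaluated at a single point. It holds automatically in two cases. Put
$$\Delta=q_{1,0}q_{-1,0}-q_{0,1}q_{0,-1}.$$

**Lemma 7.** *Let Condition $\mathrm C_N$ hold.*

1. *Condition D implies Condition $\mathrm D_N$.*
2. *Suppose that $\Delta=0$ and $q_{1,0}q_{-1,0}>0$, and let*
$$\iota(x,y)=\Big(\frac{q_{0,-1}}{q_{1,0}\,y},\ \frac{q_{-1,0}}{q_{0,1}\,x}\Big).$$
*Then $\iota\sigma$ rotates $\Gamma$ by $(N+1)/(2N)$. If $N$ is odd, Condition $\mathrm D_N$ holds for all $s,t$.*

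**Proof.** 1. Under Condition D, we have $q_{1,0}xu-q_{0,1}yv=\Delta$ identically. On $\Gamma$ we also have $u+v=\kappa$, so
$$u\,(\kappa q_{1,0}x-\Delta)=v\,(\kappa q_{0,1}y+\Delta).$$
On the orbit, $u,v>0$ and the two brackets have a positive sum, so both brackets are positive. Thus $u/v$ is a function of $y$ divided by a function of $x$. The two products agree, as at the end of the previous proof.

2. The map $\iota$ preserves $u$ and $v$. In the coordinates $(\xi,\eta)$ it is a Euclidean reflection that preserves $S$, so it changes the sign of $d\zeta$. It sends the leftmost point of $\Gamma$ to the highest one. Hence it is $\zeta\mapsto\frac{1+\theta}2-\zeta$, which gives the rotation. For odd $N$, the number $\frac{1+\theta}2$ is a multiple of $\theta$. Then $\iota$ exchanges the even and the odd points of the orbit, and Condition $\mathrm D_N$ follows. ∎

### 2.2 The case of rational transition probabilities: At most 21 terms

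We use Mazur's theorem [18]: the torsion subgroup of an elliptic curve over $\mathbb Q$ is $\mathbb Z/n\mathbb Z$ with $n\le10$ or $n=12$, or $\mathbb Z/2\mathbb Z\times\mathbb Z/2n\mathbb Z$ with $n\le4$. Other standard facts about elliptic curves can be found in [19]. The next lemma is essentially the argument of [15].

**Lemma 8.** *Let the interior transition probabilities be rational. If a rotation of $\Gamma$ is given by rational functions over $\mathbb Q$ and has finite order $n$, then $n\le10$ or $n=12$.*

**Proof.** Since $\Gamma$ is connected and analytic, its Zariski closure is an irreducible component of the cubic $xyS=0$. It is the only component through the smooth rational point $(1,1)$, so it is defined over $\mathbb Q$. Its normalization is therefore $\mathbb P^1$ or an elliptic curve over $\mathbb Q$. The rotation induces an automorphism of order $n$ of this curve, defined over $\mathbb Q$.

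The finite orders in $\mathrm{PGL}_2(\mathbb Q)$ are $1,2,3,4,6$. On an elliptic curve, the automorphism has the form $w\mapsto\pm w+w_0$ with $w_0$ rational. Its order is $2$ or the order of $w_0$, and Mazur's theorem applies. ∎

To show that the bound is sharp, we turn an elliptic curve into a stable walk. Let $\mathcal E$ be an elliptic curve over a field $\mathbb F\subseteq\mathbb R$, such that $\mathcal E(\mathbb R)$ has two components. We may write $\mathcal E(\mathbb C)=\mathbb C/(\mathbb Z+i\omega\mathbb Z)$ with $\omega>0$. The identity component of $\mathcal E(\mathbb R)$ is then $\mathbb R/\mathbb Z$, and the other component is $\mathbb R/\mathbb Z+i\omega/2$.

**Proposition 9 (Construction).** *Let $N\ge3$ and $\theta=1/N$. Suppose that $\mathcal E(\mathbb F)$ is dense in $\mathcal E(\mathbb R)$ and contains the point $\theta$. Then some walk with transition probabilities in $\mathbb F$ satisfies the Assumption and Conditions D and $\mathrm C_N$, and gives positive probability to all six interior moves. If $\mathcal E(\mathbb F)$ also contains the point $\frac{1+\theta}2$, we can arrange that $\Delta=0$.*

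**Proof.** *Step 1 (The coordinates).* Choose points $a$, $b$ and $\zeta_0+i\omega/2$ of $\mathcal E(\mathbb F)$ with
$$0<a<\tfrac\theta2,\qquad \tfrac12<b<\tfrac{1+\theta}2,\qquad 0<\zeta_0<\tfrac\theta2.$$
Since $\theta\le\frac13$,
$$-a<a<\theta-a<1-b<b<1+\theta-b<1-a.\tag{7}$$
Modulo $1$, these are six distinct points. Let $x,y\in\mathbb F(\mathcal E)$ be the functions with
$$\operatorname{div}x=(a)+(-a)-(b)-(-b),\qquad \operatorname{div}y=(a)+(\theta-a)-(b)-(\theta-b)$$
that equal $1$ at $\zeta_0+i\omega/2$. They are real Möbius transforms of $\wp(w)$ and $\wp(w-\frac\theta2)$. In particular, $x(-w)=x(w)$ and $y(\theta-w)=y(w)$.

*Step 2 (Their signs).* Like $\wp$, the function $x$ maps the boundary of the rectangle with vertices $0,\frac12,\frac{1+i\omega}2,\frac{i\omega}2$ homeomorphically onto $\mathbb R\cup\{\infty\}$. Its zero $a$ and its pole $1-b$ lie on the bottom side, and it takes the value $1$ on the top side. So $x$ is negative on $(a,1-b)$, and it increases from $0$ to $\infty$ along the rest of the boundary.

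For $y$, shift the rectangle by $\frac\theta2$. The zero is now $\theta-a$, the pole is $b$, and the value $1$ is taken at $\theta-\zeta_0+i\omega/2$. Using the two symmetries, we obtain the following.

- On $\mathbb R/\mathbb Z$, $x$ is negative exactly on $(a,1-b)\cup(b,1-a)$, and $y$ is negative exactly on $(\theta-a,b)\cup(1+\theta-b,1+a)$.
- The functions $\hat x(\zeta)=x(\zeta+i\omega/2)$ and $\hat y(\zeta)=y(\zeta+i\omega/2)$ are positive. They are strictly increasing on $[0,\frac12]$ and $[\frac\theta2,\frac{1+\theta}2]$, respectively.

*Step 3 (The transition probabilities).* The seven functions $1,\ 1/x,\ 1/y,\ x/y,\ x,\ y,\ y/x$ have at most simple poles at the six points (7), and no other poles. By the Riemann–Roch theorem, they lie in a space of dimension six. They therefore satisfy a nontrivial relation over $\mathbb F$,
$$\frac{q_{-1,0}}x+\frac{q_{0,-1}}y+q_{1,-1}\frac xy+q_{1,0}x+q_{0,1}y+q_{-1,1}\frac yx=\text{const}.\tag{8}$$
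At each of the six points, exactly two of the functions have a pole:

| Point | $a$ | $\theta-a$ | $1-b$ | $b$ | $1+\theta-b$ | $1-a$ |
|---|---|---|---|---|---|---|
| Functions | $1/x,\ 1/y$ | $1/y,\ x/y$ | $x/y,\ x$ | $x,\ y$ | $y,\ y/x$ | $y/x,\ 1/x$ |
| Quotient | $x/y$ | $x$ | $y$ | $y/x$ | $1/x$ | $1/y$ |

By (7) and Step 2, each quotient has a finite negative value at the corresponding point. For the points $a$ and $b$, note that $x>0>y$ immediately to their left.

The poles cancel in (8), so each coefficient on the left is a positive multiple of the preceding one. The coefficients are not all zero, and we may take them all positive. (This sign pattern is the one familiar from Harnack curves [16].)

Evaluating (8) at $\zeta_0+i\omega/2$ shows that the constant is the sum of the six coefficients. Multiply (8) by a small positive rational number. Define the boundary probabilities by Conditions B and D, and let the holding probabilities absorb the remaining mass. This gives an irreducible walk for which (8) reads $S(x,y)=0$.

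*Step 4 (Stability and the orbit).* The map $\zeta\mapsto(\hat x(\zeta),\hat y(\zeta))\in\Gamma$ is injective on $\mathbb R/\mathbb Z$. Indeed, $\hat x$ identifies $\zeta$ only with $-\zeta$, and $\hat y$ identifies it only with $\theta-\zeta$. These two reflections thus correspond to $\sigma$ and $\tau$. By Step 2,
$$1/\rho_1=\hat x(\theta-\zeta_0)>\hat x(\zeta_0)=1,\qquad 1/\rho_2=\hat y(-\zeta_0)>\hat y(\zeta_0)=1.$$
So the Assumption holds.

The orbit of $(1,1)$ is the image of $\pm\zeta_0+\mathbb Z\theta$. It has $2N$ points, none of which is fixed by $\sigma$ or $\tau$. No point of this set is closer than $\zeta_0$ to $0$ or to $\frac\theta2$, so the orbit lies in $[1,\infty)^2$. Lemma 2 gives Condition $\mathrm C_N$.

*Step 5 (The relation $\Delta=0$).* If $\frac{1+\theta}2\in\mathcal E(\mathbb F)$, choose $b=\frac{1+\theta}2-a$. The function $x/y$ has degree two, and its poles have sum $\theta-a-b\equiv a+b\pmod 1$. It therefore takes the same value at $a$ and at $b$. By (8), these values are $-q_{-1,0}/q_{0,-1}$ and $-q_{0,1}/q_{1,0}$. Hence $\Delta=0$. ∎

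It remains to find curves over $\mathbb Q$ with the right points on the right components.

**Lemma 10.** *For every $n\le10$ and for $n=12$, there is an elliptic curve $\mathcal E$ over $\mathbb Q$ with two real components such that $\mathcal E(\mathbb Q)$ is dense in $\mathcal E(\mathbb R)$ and contains the point $1/n$.*

**Proof.** Every such $n$ divides one of $7,8,9,10,12$, so it suffices to treat these five values. We need a rational point of order $n$ on the identity component, which then generates $\frac1n\mathbb Z/\mathbb Z$. We also need a rational point $G$ of infinite order on the other component, whose multiples are then dense. Put $J=61^3\cdot97$ and $K=1422^3\cdot5143$.

| $n$ | Curve | $G=(X,Y)$ |
|---|---|---|
| 7 | $Y^2=4X^2(X-448)+(55X+448)^2$ | $(-64,\ 1024)$ |
| 9 | $Y^2=4X^2(X-12642)+(293X+12642)^2$ | $(-210,\ 11088)$ |
| 8 | $Y^2=X(X+8^4)(X+15^4)$ | $(-20280,\ 3155880)$ |
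| 10 | $Y^2=X(X^2+24457X+5101056)$ | $(-216,\ 5400)$ |
| 12 | $Y^2=X\big((X-4K)^2+J^2X\big)$ | $X=-4\cdot79^6\cdot18^2,\ \ Y=967\cdot6565\,X$ |

Up to changes of coordinates, the entries for $n=8$, $9$ and $12$ come from [3], [12] and [13, Section 4.2.1], respectively. Each $G$ is checked by substitution. In the last row, the check reduces to $22017157^2-21082068^2=967^2\cdot6565^2$.

*The first two curves.* These are the curves $Y_1^2+(1-c)XY_1-bY_1=X^3-bX^2$, written with $Y=2Y_1+(1-c)X-b$. By [17, Table 3], the point $X=Y_1=0$ has order $7$ when $(b,c)=(d^3-d^2,\,d^2-d)$. It has order $9$ when $c=f^2(f-1)$ and $b=c(f^2-f+1)$. We have taken $d=8$ and $f=7$.

Points of odd order lie on the identity component. The two cubics are negative at $X=-10$ and $X=-43$, respectively. So there are two components, and $G$ lies on the bounded one.

*The last three curves.* These have the form $Y^2=X(X^2+AX+B)$ with $B>0$, and $G$ has $X<0$. So there are two components, the identity component is $X\ge0$, and $G$ lies on the other one. The point $(0,0)$ has order two, and doubling acts on abscissas by $X\mapsto(X^2-B)^2/(4Y^2)$.

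- For $n=8$, the point $(2160,\ 2160\cdot391)$ gives $2160\mapsto14400\mapsto0$. It has order $8$.
- For $n=10$, the point $(144,\ 144\cdot245)$ gives $144\mapsto5184\mapsto144$. It has order $5$, and we add $(0,0)$ to it.
- For $n=12$, the point $(4K,\ 4KJ)$ has order $4$. The point with $X=4\cdot1422^4$ and $Y=61^2\cdot6565\,X$ keeps its abscissa under doubling, so it has order $3$. We add these two points.

*The order of $G$.* If $G$ had finite order, the order of the torsion subgroup would be divisible by $2n$. Mazur's theorem excludes this for $n=7,9,10,12$. For $n=8$, the prime $13$ divides $Y$ but not the discriminant $\big(8^4\,15^4(15^4-8^4)\big)^2$ of the cubic. So $G$ has infinite order by the Nagell–Lutz theorem. ∎

**Theorem 11 (Main result).** *Consider the walks that satisfy the Assumption and whose stationary distribution is a finite sum, and let $L$ be the number of terms.*

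1. *With real transition probabilities, the values of $L$ are exactly the odd positive integers.*
2. *If the interior transition probabilities are rational, then*
$$L\in\{1,3,5,7,9,11,13,15,17,21\}.$$
*Each of these values is attained by a walk all of whose transition probabilities are rational.*

*In both parts, every value is attained under Condition D.*

**Proof.** By Theorem 6, $L=2N-3$, where $N$ is the order of the rotation $\tau\sigma$. So $L$ is odd. In the rational case, Lemma 8 gives $N\le10$ or $N=12$.

For the converse, Lemma 7 shows that it suffices to realize Conditions $\mathrm C_N$ and D. For $N=2$, take $q_{1,0}=q_{0,1}=\frac16$, $q_{-1,0}=q_{0,-1}=\frac13$ and $s=t=0$. The orbit is $\{1,2\}^2$. For $N\ge3$, apply Proposition 9. In Part 1, take $\mathbb F=\mathbb R$ and any curve with two real components. In Part 2, take $\mathbb F=\mathbb Q$ and a curve from Lemma 10. ∎

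## 3 Three examples

### 3.1 Randomly alternating service with correlated Bernoulli arrivals

In each slot, a server selects queue 1 with probability $\alpha$ and queue 2 with probability $\bar\alpha=1-\alpha$. It removes one job from the selected queue, if there is one. Then $i$ jobs join queue 1 and $j$ jobs join queue 2 with probability $p_{ij}$, where $i,j\in\{0,1\}$. Selections and arrival pairs are independent of each other and from slot to slot.

Independent arrival streams give three terms [6], and simultaneous arrivals give one [1, Section 3.2]. We allow any joint distribution with $p_{11}>0$ that satisfies the stability conditions $p_{10}+p_{11}<\alpha$ and $p_{01}+p_{11}<\bar\alpha$. These imply $p_{00}>0$. The queue lengths form a walk with
$$q_{1,0}=\bar\alpha p_{11},\quad q_{0,1}=\alpha p_{11},\quad q_{-1,0}=\alpha p_{00},\quad q_{0,-1}=\bar\alpha p_{00},\quad q_{1,-1}=\bar\alpha p_{10},\quad q_{-1,1}=\alpha p_{01},$$
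and with $s=\alpha p_{10}$ and $t=\bar\alpha p_{01}$. This walk satisfies the Assumption and Condition D, and it has $\Delta=0$.

**Theorem 12.** *For the stable queue with $p_{11}>0$, the distribution $\pi$ is a finite sum if and only if Condition $\mathrm C_N$ holds for some $N$. With real parameters, every odd number of terms occurs. With rational $\alpha$ and $p_{ij}$, the numbers that occur are exactly $1,3,5,7,9,11,15$.*

**Proof.** The first claim follows from Theorem 6 and Lemma 7.

If $N$ is even, the rotation $\iota\sigma$ of Lemma 7 has order $2N$. For rational parameters, Lemma 8 then gives $N\in\{2,4,6\}$. If $N$ is odd, Theorem 11 gives $N\in\{3,5,7,9\}$.

Conversely, the example with $N=2$ in the proof of Theorem 11 is the queue with $\alpha=\frac12$, $p_{11}=\frac13$ and $p_{00}=\frac23$. For $N=3,4,5,6,7,9$, the point $\frac{N+1}{2N}$ has order $3,8,5,12,7,9$, respectively, and its double is $1/N$. Lemma 10 and Proposition 9 then provide six positive rational interior probabilities with $\Delta=0$ and Condition $\mathrm C_N$. Over $\mathbb R$, Proposition 9 does so for every $N\ge3$. Put
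$$\alpha=\frac{q_{0,1}}{q_{0,1}+q_{1,0}},\qquad p_{11}:p_{00}:p_{10}:p_{01}=\frac{q_{0,1}}\alpha:\frac{q_{-1,0}}\alpha:\frac{q_{1,-1}}{\bar\alpha}:\frac{q_{-1,1}}\alpha.$$
Since $\Delta=0$, the six interior probabilities of this queue are proportional to the given ones. So the queue has the same $\rho_1$, $\rho_2$ and $\theta$. ∎

### 3.2 A walk with five terms

Let $q_{0,1}=q_{0,-1}=s=t=0$, let the other four interior moves have positive probability, and define the boundary probabilities by Condition B. Such a walk is irreducible. Represent a point of $\Gamma$, up to a fixed common factor, by
$$(w_1,w_2,w_3,w_4)=\big(q_{1,0}x,\ q_{-1,0}/x,\ q_{1,-1}x/y,\ q_{-1,1}y/x\big).$$
The two compensation steps take a simple form.

- The step $\tau$ multiplies $x,w_1,w_3$ by $\lambda=(w_2+w_4)/(w_1+w_3)$, and divides $w_2,w_4$ by $\lambda$.
- The step $\sigma$ multiplies $y$ by $w_3/w_4$, and exchanges $w_3$ and $w_4$.

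The ratio $u/v$ equals $\lambda$ before a step $\tau$ and $1/\lambda$ after it. Around a closed orbit, the factors $\lambda$ have product $1$. So for these walks Condition $\mathrm C_N$ implies Condition $\mathrm D_N$.

Take $(q_{1,0},q_{-1,0},q_{1,-1},q_{-1,1})=\frac1{12}(1,6,3,2)$. The orbit is
$$(1,1),\ (2,1),\ (2,6),\ (6,6),\ (6,9),\ (3,9),\ (3,\tfrac32),\ (1,\tfrac32).$$
Hence $N=4$. For $m,n\ge1$ with $(m,n)\ne(1,1)$, Theorem 6 gives
$$\pi_{m,n}=\tfrac{15}{16}\,2^{-m}6^{-n}-\tfrac{25}{16}\,6^{-m}6^{-n}+\tfrac{20}9\,6^{-m}9^{-n}-\tfrac{16}9\,3^{-m}9^{-n}+\tfrac14\,3^{-m}\big(\tfrac23\big)^n.$$

### 3.3 A walk with 21 terms

In the same family, take
$$(q_{1,0},q_{-1,0},q_{1,-1},q_{-1,1})=\frac{(269945784,\ \ 8423475804,\ \ 30465496526,\ \ 27693507591)}{66852425705}.$$
Here $\rho_1\approx0.851$ and $\rho_2\approx0.909$. Starting from $(1,1)$, the first six steps $\tau$ have the factors
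$$\lambda=\frac{12087}{10286},\quad\frac{535231}{297514},\quad\frac{406297}{179316},\quad\frac{517825}{221121},\quad\frac{92588}{46287},\quad\frac{3442}{2475}.$$
After each of them we have $w_3>w_4$. So each of the first twelve steps strictly increases a coordinate. After these twelve steps, the initial vector $(w_1,w_2,w_3,w_4)$ has become exactly $(w_2,w_1,w_4,w_3)$.

This exchange commutes with $\sigma$ and $\tau$, and it inverts the factors $\lambda$ and $w_3/w_4$. Therefore each of the next twelve steps strictly decreases a coordinate, and they end at $(1,1)$.

The orbit thus lies in $[1,\infty)^2$, contains no fixed point, and first closes after $24$ steps. By Lemma 2, $N=12$. The stationary distribution has $21$ terms, which is the maximum in Part 2 of Theorem 11.

## 4 Discussion

Theorem 6 separates the roles of the conditions in [1]. Condition B makes the distribution function satisfy (2), so the chain of terms must pass through the constant term. A finite chain must then be a closed orbit. This is why the arithmetic of the kernel curve limits its length.

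It also settles the three alternatives listed in [1, Section 4]. Under the Assumption, a finite sum always consists of a single path, which joins a term with $\gamma=\rho_1$ to a term with $\delta=\rho_2$. Starting from either end gives the same terms, and no negative or complex factors occur.

Under Condition C with positive probabilities, the orbit has six points, so $N=3$. Part 2 of Lemma 7 then shows that Condition D is not needed for a three-term solution. Every admissible choice of $q^{(v)}_{1,0}$ and $q^{(h)}_{0,1}$ gives one, provided that the four states nearest to the origin are computed with the help of (3).

Condition A is used in the decomposition $S=u+v-\kappa$ and in isolating $H_{0,0}$ in (3). We have not determined the possible numbers of terms when steps to the North-East or South-West are allowed, or when Condition B holds on only one boundary.
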